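# Exact Verification of Opacity Gains for Uncertain Dynamical Systems via Adjoint Barrier Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented barrier certificates (ABCs) prove $\forall\exists$ hyperproperties by letting one copy of a system answer another, step by step, with inputs from the same bounded set. We determine what they can prove about the *opacity gain*: the least $C$ such that, for all $\delta$, every state run can be followed within $C\delta$ from any initial state $\delta$ away. We consider $C^1$ systems with an open convex state set, a compact convex input set, and inputs that can be recovered from transitions. The gain is at most $C$ exactly when there is an *adjoint barrier certificate*, a function of a state and a costate whose conditions contain no existential quantifier. ABCs prove the same bound for all $\delta$ exactly when this function can be chosen convex in the costate.

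We then find how much lookahead closes the gap for small $\delta$. Among bounded systems $x^+=g(x)+w$ whose runs can be followed with exponentially decaying error, the worst case depends only on the convex body $W$ of inputs. No lookahead is needed in dimension one. In higher dimensions, exactly one step is needed if $W$ is smooth, and no fixed number of steps suffices otherwise. For bounded polynomial systems with this decay property, and standard conditions on the sets, a sum-of-squares hierarchy certifies every bound above the true gain on compact sets of states.

## 1. Introduction

Many security requirements for cyber-physical systems compare several executions. Approximate initial-state opacity, for example, asks that every run from a secret state be imitated, up to the precision of an intruder, by some run from a non-secret state. Anand, Murali, Trivedi, and Zamani [AMTZ21] verify such hyperproperties through a game on two copies of the system. Abelard drives the first copy and Eloise drives the second. An *augmented barrier certificate* (ABC) shows that she can always answer his current input. The method is sound but incomplete, since the specification lets her see his entire run first.

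This game has a feature that general control games lack: the players have the same dynamics and the same input set. When Abelard pushes as hard as possible in some direction, Eloise cannot push harder, so she may never recover a small initial lag. What, then, can she achieve, and when does it help her to see the future?

**Contributions.** We answer these questions for the *opacity gain*, the factor by which the dynamics amplify the distance between a secret state and its decoy when the whole state is observed. Under Assumption 2.1 we prove the following.

1. A bound on the gain holds if and only if an *adjoint barrier certificate* exists. ABCs prove that bound at every scale if and only if a *convex* adjoint certificate exists (Theorem 3.5). These equivalences need no stability assumption and no robustness margin.
2. For bounded, exponentially trackable systems with additive inputs, the worst-case lookahead that ABCs need at small scales is zero, one, or unbounded (Corollary 3.9). Ellipsoids need at most one step. For boxes in dimension two or more, no fixed lookahead suffices.
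3. For bounded, exponentially trackable systems, polynomial adjoint certificates prove every bound above the true gain on compact sets (Theorem 4.1). Their conditions involve neither a strategy nor lookahead variables.

All lemmas and theorems are proved in the Appendix.

**Related Literature.** Approximate opacity was introduced in [YZL21], where continuous systems are abstracted under incremental stability. Sufficient barrier conditions appear in [LZ21, AMTZ21]. The two games studied here give the directed language and simulation metrics of [GP07]. For finite systems, strategy-based verification [CFST19] becomes complete with suitable prophecies [BF22, WZ25], and lookahead bounds for $\omega$-regular games are given in [KZ16]. The value of preview in linear safety control is studied in [LO23]. We take the standard input buffer from this literature. The converse barrier theorem of [Rat18] concerns robust safety of single runs.

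Our dual viewpoint has several antecedents. With infinite lookahead, Lemma 3.2 is essentially an instance of Mordukhovich's criterion for Lipschitz set-valued maps [Mor93]. Contraction analysis passes from infinitesimal to global distance bounds [FS14]. Control contraction metrics give convex dual conditions for tracking with unconstrained inputs [MS17]. Pontryagin extremals describe boundaries of admissible sets [DL13] and of invariant sets under bounded noise [KLR+23]. To our knowledge, the characterization of ABCs by convexity and the classification of lookahead by the shape of the input set are new.

## 2. Problem Definition

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $\operatorname{rad}K=\sup_{p\in K}|p|$. The set $\mathbb N$ contains $0$. A *convex body* is a compact convex set with nonempty interior. Its outer normal cone at $w$ is $N_W(w)$. A boundary point is *regular* if this cone is a ray, and the body is *smooth* if all its boundary points are regular.

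### 2.1. Discrete-Time Uncertain Dynamical Systems

A system is a tuple $\mathfrak S=(X,W,f)$ with $f:X\times W\to X$. Abelard's runs are written $x_{t+1}=f(x_t,w_t)$ and Eloise's $y_{t+1}=f(y_t,v_t)$. We assume the following throughout.

**Assumption 2.1.** The set $X\subseteq\mathbb R^n$ is open and convex, $W\subset\mathbb R^m$ is compact and convex, and both are nonempty. The map $f$ is $C^1$ near $X\times W$. For each $x\in X$ there is $c_x>0$ such that $|f(x,w)-f(x,v)|\ge c_x|w-v|$ for all $w,v\in W$.

The last condition holds for $f(x,w)=g(x)+G(x)w$ when $G(x)$ has full column rank.

We call $\mathfrak S$ *bounded* if $X$ is bounded, $f$ is $C^1$ near $\overline X\times W$, and $f(\overline X\times W)\subset X$. In that case $Z_0=\operatorname{conv}f(\overline X\times W)$ is a compact subset of $X$.

### 2.2. Opacity Gain

Define
$$
d(x,y)=\sup_{(w_t)}\ \inf_{(v_t)}\ \sup_{t\ge0}|x_t-y_t|\quad(x_0=x,\ y_0=y),
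\qquad
\Gamma=\sup_{x\ne y}\frac{d(x,y)}{|x-y|}\in[1,\infty].
$$
The infimum is attained because $W^{\mathbb N}$ is compact. We call $\Gamma$ the *opacity gain*.

To explain the name, take disjoint sets of secret and non-secret initial states. When the state is observed, $\varepsilon$-approximate initial-state opacity is the HyperLTL formula
$$
\forall\pi_1\exists\pi_2.\ \ \mathit{secret}_{\pi_1}\to\big(\mathit{nonsecret}_{\pi_2}\wedge\square(|x_{\pi_1}-x_{\pi_2}|\le\varepsilon)\big).
$$
Then $\Gamma$ is the least $C$ such that this formula holds with $\varepsilon=C\delta$ whenever each secret state is within $\delta$ of a non-secret one. Singleton sets show that no smaller constant works.

**Definition 2.2.** The system is *trackable* if it is bounded and there are $M\ge1$ and $\lambda\in(0,1)$ with the following property. For every run $(x_t)$ and every $y_0\in X$, some run $(y_t)$ satisfies $|x_t-y_t|\le M\lambda^t|x_0-y_0|$ for all $t$.

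Trackable systems need not be incrementally stable (Section 5.2).

### 2.3. Augmented Barrier Certificates with Lookahead

Fix $N\in\mathbb N\cup\{\infty\}$. A *position* $s=(x,b)$ consists of Abelard's state and a buffer $b\in W^N$ of inputs that he has announced. For finite $N$, a *move* from $s$ is a word $\beta=(b,w)$ with $w\in W$. For $N=\infty$, buffers are infinite sequences with the product topology, and the only move is $\beta=b$. The next position is
$$
s^\beta=\big(f(x,\beta_0),(\beta_1,\beta_2,\dots)\big).
$$

**Definition 2.3.** Let $N$ be finite and $Z\subseteq X$. An *$N$-ABC for $(Z,\delta,\varepsilon)$* is a real function $\mathcal B(s,y)$ of a position $s=(x,b)$ and a state $y\in X$ such that:

- $\mathcal B(s,y)\le0$ whenever $x\in Z$ and $|x-y|\le\delta$;
- $\mathcal B(s,y)>0$ whenever $|x-y|>\varepsilon$;
- for all $s$, all moves $\beta$, and all $y$, some $v\in W$ satisfies $\mathcal B(s^\beta,f(y,v))\le\mathcal B(s,y)$.

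For $N=0$ and $Z=X$, this is exactly the ABC of [AMTZ21] for the conditional invariance
$$
\chi_{\delta,\varepsilon}=\forall\pi_1\exists\pi_2.\ \square\big(|x_{\pi_1}-x_{\pi_2}|\le\delta\to\square(|x_{\pi_1}-x_{\pi_2}|\le\varepsilon)\big).
$$

Lookahead $N$ is *lossless* for $\mathfrak S$ if, for every $C>\Gamma$ and every compact $Z\subset X$, an $N$-ABC for $(Z,\delta,C\delta)$ exists for all sufficiently small $\delta>0$.

**Problem 2.4.** Determine which bounds $\Gamma\le C$ hold, which of them ABCs can prove, and how much lookahead is lossless.

## 3. Adjoint Barrier Certificates

### 3.1. Evaluation Games and Their Duals

For a terminal weight $\kappa\ge1$, define the values $D_T=D_T^{N,\kappa}$ of the $T$-round games by
$$
D_0(s,y)=\kappa|x-y|,\qquad
D_{T+1}(s,y)=\max\Big\{|x-y|,\ \max_\beta\min_{v\in W}D_T\big(s^\beta,f(y,v)\big)\Big\}.
$$
These functions are continuous and vanish when $y=x$. The inequality $D_T\le\varepsilon$ says that Eloise can stay within $\varepsilon$ for $T$ rounds and finish within $\varepsilon/\kappa$.

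**Lemma 3.1.** For finite $N$, an $N$-ABC for $(Z,\delta,\varepsilon)$ exists if and only if $D_T^{N,1}((x,b),y)\le\varepsilon$ for all $T$, all $b$, all $x\in Z$, and all $y$ with $|x-y|\le\delta$. Moreover, $d(x,y)=\sup_{T,b}D_T^{\infty,1}((x,b),y)$.

We next compute the derivative of $D_T$ at $y=x$. Put $A(x,w)=\partial_xf(x,w)$ and $E(x,w)=\partial_wf(x,w)$, and let
$$
\mathcal N(x,w)=\{q\in\mathbb R^n:\ \langle q,E(x,w)(v-w)\rangle\le0\ \text{ for all }v\in W\}.
$$
This convex cone consists of the directions in which Eloise cannot gain on the input $w$ to first order. The map $\mathcal N$ has a closed graph. Define $K_T=K_T^{N,\kappa}$ by
$$
K_0(s)=\kappa\mathbb B,\qquad
K_{T+1}(s)=\operatorname{conv}\Big(\mathbb B\cup\bigcup_\beta A(x,\beta_0)^\top\big(K_T(s^\beta)\cap\mathcal N(x,\beta_0)\big)\Big).\tag{3.1}
$$

**Lemma 3.2 (Duality).** The sets $K_T(s)$ are compact. Let $h_T(s,e)=\max_{p\in K_T(s)}\langle p,e\rangle$. If $0<\tau_k\to0$, $e_k\to e$, and $s_k=(x_k,b_k)\to s=(x,b)$, then
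$$
\limsup_k\frac{D_T(s_k,x_k-\tau_ke_k)}{\tau_k}\ \le\ h_T(s,e)\ \le\ \liminf_k\frac{D_T(s,x-\tau_ke_k)}{\tau_k}.
$$

Because the two copies are identical, Eloise's strategies can be composed. For $N\in\{0,\infty\}$ this makes the infinitesimal bound global.

**Lemma 3.3.** Fix $N$, $\kappa$, $T$, and $Z\subseteq X$.

(a) If $Z$ is compact and $\operatorname{rad}K_T<C$ on $Z\times W^N$, there is $r>0$ such that $D_T((x,b),y)\le C|x-y|$ whenever $x\in Z$ and $|x-y|\le r$.

(b) Let $N\in\{0,\infty\}$ and let $Z$ be convex. If $\operatorname{rad}K_T\le C$ on $Z\times W^N$, then $D_T((x,b),y)\le C|x-y|$ for all $b$ and all $x,y\in Z$. For $Z=X$ the converse also holds.

### 3.2. Exact Certificates

**Definition 3.4.** An *adjoint barrier certificate with gain $C$* is a function $V:X\times\mathbb R^n\to\mathbb R$, positively homogeneous of degree one in its second argument, such that for all $x\in X$, $w\in W$, and $p,c\in\mathbb R^n$,
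$$
V(x,p)\ge|p|/C,\qquad V(x,p+c)\le V(x,p)+|c|,\tag{3.2}
$$
$$
V\big(x,A(x,w)^\top q\big)\le V\big(f(x,w),q\big)\qquad\text{for all }q\in\mathcal N(x,w).\tag{3.3}
$$
It is *convex* if every $V(x,\cdot)$ is convex.

**Theorem 3.5.** Let $1\le C<\infty$.

(a) $\Gamma\le C$ if and only if an adjoint barrier certificate with gain $C$ exists.

(b) The following are equivalent:

1. an ABC for $\chi_{\delta,C\delta}$ exists for every $\delta>0$;
2. an ABC for $\chi_{\delta,C\delta}$ exists for arbitrarily small $\delta>0$;
3. a convex adjoint barrier certificate with gain $C$ exists.

Intuitively, each future available to Abelard amplifies Eloise's lag in certain directions. If she does not know which future he will choose, she must guard against all of these directions, and hence against their convex combinations.

A *chain* of length $T$ consists of a run $x_0,\dots,x_T$, its inputs $w_t$, and vectors $p_0,\dots,p_T$ with $p_{t+1}\in\mathcal N(x_t,w_t)$. Its *defects* are
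$$
c_t=p_t-A(x_t,w_t)^\top p_{t+1},\qquad 0\le t<T.
$$
A chain with zero defects is an *extremal*, in the sense of the first-order Pontryagin conditions. Extremals decide trackability.

**Lemma 3.6.** For a bounded system, the following are equivalent:

1. the system is trackable;
2. $\Gamma<\infty$, and for all $C>\Gamma$ and $\kappa\ge1$ there is $T\ge1$ with $\operatorname{rad}K_T^{\infty,\kappa}\le C$ at every position;
3. for some $T\ge1$, every extremal of length $T$ starting in $\overline X$ satisfies $|p_0|\le\frac12|p_T|$.

### 3.3. Lookahead and the Shape of the Input Set

With one step of lookahead, the union in (3.1) is taken inside a single cone $\mathcal N(x,w)$. If that cone is a ray, the union is already convex.

**Theorem 3.7 (One step suffices).** If $\mathfrak S$ is trackable and every cone $\mathcal N(x,w)$ lies in a line, then lookahead $1$ is lossless. The cone condition holds when $m=n$, $W$ is a smooth convex body, and $E(x,w)$ is always invertible.

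**Theorem 3.8 (Lower bounds).** Let $W\subset\mathbb R^n$ be a convex body with $n\ge2$, and let $N\in\mathbb N$. Suppose that $N=0$ or that $W$ is not smooth. Then there are a trackable system $f(x,w)=g(x)+w$ with $g\in C^\infty$, a state $z$, and $\varepsilon>0$ such that no $N$-ABC for $(\{z\},\delta,\varepsilon)$ exists for any $\delta>0$.

These systems have finite gain. Nevertheless, $N$-ABCs cannot prove even one fixed precision $\varepsilon$, however close the initial states are.

**Corollary 3.9.** Let $W\subset\mathbb R^n$ be a convex body. The least finite lookahead that is lossless for all trackable systems $x^+=g(x)+w$, $w\in W$,

- is $0$ if $n=1$;
- is $1$ if $n\ge2$ and $W$ is smooth;
- does not exist if $W$ is not smooth.

The first case follows from Theorem 3.5, because a nonnegative positively homogeneous function on $\mathbb R$ is convex. The other two follow from Theorems 3.7 and 3.8.

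## 4. Adjoint Certificates via Sum-of-Squares Programming

Let $\mathfrak S$ be bounded, and let $Z$ be compact and convex with $Z_0\subseteq Z\subset X$. Given $C>1$ and $\theta\in(0,1)$, we seek a polynomial $P(x,p)$ such that
$$
P(x,p)>0\qquad\text{for }x\in Z,\ |p|=C,\tag{4.1}
$$
$$
P\big(x,(1-\alpha)A(x,w)^\top q+\alpha c\big)\le\theta(1-\alpha)\,P\big(f(x,w),q\big).\tag{4.2}
$$
Condition (4.2) is imposed for $x\in Z$, $w\in W$, $q\in\mathcal N(x,w)\cap C\mathbb B$, $c\in\mathbb B$, and $\alpha\in[0,1]$. Both conditions are linear in $P$.

**Theorem 4.1.** If $P$ satisfies (4.1)–(4.2), then $d(x,y)\le C|x-y|$ for all $x,y\in Z$. Conversely, if $\mathfrak S$ is trackable and $C>\Gamma$, then for every $\theta$ sufficiently close to $1$ some polynomial satisfies both conditions strictly.

**Lemma 4.2.** Suppose in addition that $f$ is polynomial, that $Z$ is basic closed semi-algebraic, and that $W=\{w:\gamma_i(w)\ge0\}$ for finitely many concave polynomials $\gamma_i$ that are all positive at some point. Then every strict polynomial solution of (4.1)–(4.2) has a sum-of-squares proof. For fixed $C$, $\theta$, and degree bound, the search for $P$ together with such a proof is a semidefinite program.

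For trackable systems with these data, the programs therefore certify every $C>\Gamma$ on $Z$, whether or not $W$ has corners.

## 5. Case Studies

### 5.1. Linear Systems

Let $f(x,w)=Ax+Ew$ on $X=\mathbb R^n$, with $E$ injective. Every $q$ belongs to $\mathcal N(x,w)$ for an input $w$ maximizing $\langle q,Ew\rangle$. Hence every sequence $p_t=(A^\top)^{T-t}q$ occurs in an extremal. By Theorem 3.5(a), $\Gamma\ge\sup_t\|A^t\|$. The strategy $v_t=w_t$ gives the reverse inequality, so
$$
\Gamma=\sup_{t\ge0}\|A^t\|.
$$
Copying Abelard's input thus achieves the optimal gain, however controllable the system is and whatever the shape of $W$. The gaps in Theorem 3.8 are nonlinear effects.

### 5.2. A Bistable System

Let $X=(-2,2)$ and $W=[-\rho,\rho]$ with $0<\rho\le1$, and consider
$$
f(x,w)=x+\tfrac1{20}(x-x^3+w).
$$
This system is bounded, and $A(x)=1+\frac1{20}(1-3x^2)$ is positive on $\overline X$. Copying fails: under zero input, the runs from $\pm\delta$ converge to $\pm1$.

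A nonzero extremal has a costate of constant sign, and hence a constant input $\pm\rho$. By symmetry it suffices to study the increasing map $F=f(\cdot,\rho)$.

If $\rho\le2/(3\sqrt3)$, let $z$ be the largest negative fixed point of $F$. Every run from $z$ stays at or below $z$. The $F$-orbit of $z+\delta$ converges to a point above $1$. Thus $\Gamma=\infty$.

If $\rho>2/(3\sqrt3)$, the iterates of $F$ converge uniformly to its unique fixed point, where $F'<1$. The system is trackable by Lemma 3.6. Put $k(x)=\sup_{T\ge0}(F^T)'(x)$. Since $k\ge1$ and $k(x)\ge A(x)k(F(x))$, the function
$$
V(x,p)=\max\{p/k(x),\ -p/k(-x)\}
$$
is a convex adjoint certificate with gain $\sup k$. The extremals give the matching lower bound. So $\Gamma=\sup k<\infty$, and ABCs for $\chi_{\delta,\Gamma\delta}$ exist for all $\delta$.

No single polynomial strategy, the template used in [AMTZ21], achieves a finite gain here. Indeed, suppose that a $C^1$ strategy $v=h(x,y,w)\in W$ does. Then $h(x,x,w)=w$, and the input bound forces $\partial_yh(x,x,\pm\rho)=0$. Alternating inputs $\pm\rho$ produce a two-cycle $\pm a$, where $41a-a^3=\rho$ and $0<a<1/40$. Along this cycle, $\partial y_t/\partial y_0=A(a)^t\to\infty$, a contradiction.

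## 6. Discussion and Conclusion

### 6.1. Scope

Our results concern observation of the whole state and bounds proportional to $\delta$. They do not characterize opacity for one fixed pair $(\delta,\varepsilon)$, or for a general output map. Theorem 3.5 is global, whereas Theorem 3.7 is local in $\delta$: composing two strategies adds their lookaheads, so the argument for Lemma 3.3(b) does not apply to $N=1$. We do not know whether trackability can be weakened to $\Gamma<\infty$ in Theorem 3.7.

### 6.2. Conclusion

For the opacity gain, the existential quantifier can be eliminated exactly by passing from pairs of states to states and costates. In these variables, the sole extra requirement imposed by ABCs is convexity. For trackable systems with additive inputs, one step of lookahead removes its cost at small scales when the input set is smooth, while a single corner rules out every uniform bound on lookahead.

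## References

[AMTZ21] M. Anand, V. Murali, A. Trivedi, and M. Zamani. Verification of hyperproperties for uncertain dynamical systems via barrier certificates. arXiv:2105.05493, 2021.

[BF22] R. Beutner and B. Finkbeiner. Prophecy variables for hyperproperty verification. *CSF*, 2022.

[CFST19] N. Coenen, B. Finkbeiner, C. Sánchez, and L. Tentrup. Verifying hyperliveness. *CAV*, 2019.

[DL13] J. A. De Doná and J. Lévine. On barriers in state and input constrained nonlinear systems. arXiv:1302.1225, 2013.

[FS14] F. Forni and R. Sepulchre. A differential Lyapunov framework for contraction analysis. *IEEE Trans. Automat. Control*, 2014.

[GP07] A. Girard and G. J. Pappas. Approximation metrics for discrete and continuous systems. *IEEE Trans. Automat. Control*, 2007.

[KLR+23] K. Kourliouros, J. S. W. Lamb, M. Rasmussen, W. H. Tey, K. G. Timperi, and D. Turaev. Persistence of minimal invariant sets for certain set-valued dynamical systems: a boundary mapping approach. arXiv:2303.01895, 2023.

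[KZ16] F. Klein and M. Zimmermann. How much lookahead is needed to win infinite games? *Log. Methods Comput. Sci.*, 2016.

[LO23] Z. Liu and N. Ozay. Quantifying the value of preview information for safety control. arXiv:2303.10660, 2023.

[LZ21] S. Liu and M. Zamani. Verification of approximate opacity via barrier certificates. *IEEE Control Syst. Lett.*, 2021.

[Mor93] B. Mordukhovich. Complete characterization of openness, metric regularity, and Lipschitzian properties of multifunctions. *Trans. Amer. Math. Soc.*, 1993.

[MS17] I. R. Manchester and J.-J. E. Slotine. Control contraction metrics: convex and intrinsic criteria for nonlinear feedback design. *IEEE Trans. Automat. Control*, 2017.

[Rat18] S. Ratschan. Converse theorems for safety and barrier certificates. *IEEE Trans. Automat. Control*, 2018.

[Roc70] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

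[Sch91] K. Schmüdgen. The $K$-moment problem for compact semi-algebraic sets. *Math. Ann.*, 1991.

[Sio58] M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

[WZ25] S. Winter and M. Zimmermann. Prophecies all the way: game-based model-checking for HyperQPTL beyond $\forall^*\exists^*$. arXiv:2504.08575, 2025.

[YZL21] X. Yin, M. Zamani, and S. Liu. On approximate opacity of cyber-physical systems. *IEEE Trans. Automat. Control*, 2021.

## 7. Appendix

### 7.1. Proof of Lemma 3.1

Let $\kappa=1$. If $\mathcal B$ is an $N$-ABC, induction on $T$ shows that $\mathcal B(s,y)\le0$ implies $D_T(s,y)\le\varepsilon$.

Conversely, the functions $D_T$ increase with $T$. Let $D$ be their supremum. For each move $\beta$, the sets
$$
\{v\in W:D_T(s^\beta,f(y,v))\le D(s,y)\}
$$
are nonempty, compact, and nested. A common element $v$ satisfies $D(s^\beta,f(y,v))\le D(s,y)$. Since $D(s,y)\ge|x-y|$, the function $\min\{D,\varepsilon+1\}-\varepsilon$ is an $N$-ABC.

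For $N=\infty$, repeating this choice of $v$ gives a run that stays within $D(s,y)$ forever. Hence $d\le\sup_bD$. The reverse inequality follows by truncating runs. ∎

### 7.2. Proof of Lemma 3.2

By induction, $K_T$ is locally bounded and has a closed graph. The inductive step uses compactness of the set of moves, the closed graph of $\mathcal N$, and Carathéodory's theorem. In particular, each $K_T(s)$ is compact.

Both inequalities are immediate for $T=0$. Assume that they hold for $T$.

*Upper bound.* Put $y_k=x_k-\tau_ke_k$. Pass to a subsequence that realizes the upper limit and along which Abelard's optimal moves $\beta^k$ converge to a move $\beta$ from $s$. Write $w_k=\beta^k_0$ and $w=\beta_0$, and evaluate $A$, $E$, and $\mathcal N$ at $(x,w)$.

Consider the convex cone $\mathcal T=\{\alpha(v-w):\alpha\ge0,\ v\in W\}$. For $u=\alpha(v-w)\in\mathcal T$, the reply $v_k=w_k+\tau_k\alpha(v-w_k)$ lies in $W$ for large $k$. Since $f$ is $C^1$,
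$$
\frac{f(x_k,w_k)-f(y_k,v_k)}{\tau_k}\to Ae-Eu.
$$
By the induction hypothesis, the upper limit is at most $\max\{|e|,h_T(s^\beta,Ae-Eu)\}$ for every $u\in\mathcal T$.

For a continuous bi-affine function on two convex sets, one of them compact, infimum and supremum commute [Sio58]. Also, $\inf_{u\in\mathcal T}\langle q,-Eu\rangle$ equals $0$ if $q\in\mathcal N$ and $-\infty$ otherwise. Therefore
$$
\inf_{u\in\mathcal T}h_T(s^\beta,Ae-Eu)=\max_{q\in K_T(s^\beta)\cap\mathcal N}\langle A^\top q,e\rangle\le h_{T+1}(s,e).
$$
Since $|e|\le h_{T+1}(s,e)$ as well, the upper bound follows.

*Lower bound.* Put $y_k=x-\tau_ke_k$. Pass to a subsequence realizing the lower limit $L$, which we may assume finite. Clearly $L\ge|e|$. By (3.1), it remains to prove $L\ge\langle A^\top q,e\rangle$ for each move $\beta$ and each $q\in K_T(s^\beta)\cap\mathcal N$. Here $w=\beta_0$, and $A$, $E$, $\mathcal N$ are again evaluated at $(x,w)$.

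Let $v_k$ be an optimal reply to $\beta$. The value $D_T$ dominates the current distance, so $|f(x,w)-f(y_k,v_k)|=O(\tau_k)$. Hence $|f(x,w)-f(x,v_k)|=O(\tau_k)$, and Assumption 2.1 gives $|v_k-w|=O(\tau_k)$.

Along a further subsequence, $(v_k-w)/\tau_k\to u$. Since $q\in\mathcal N$, we have $\langle q,Eu\rangle\le0$. The induction hypothesis now gives
$$
L\ge h_T(s^\beta,Ae-Eu)\ge\langle q,Ae-Eu\rangle\ge\langle A^\top q,e\rangle.\qquad∎
$$

### 7.3. Proof of Lemma 3.3

(a) Otherwise there are $s_k=(x_k,b_k)\in Z\times W^N$ and $y_k$ with $0<\tau_k=|x_k-y_k|\to0$ and $D_T(s_k,y_k)>C\tau_k$. By compactness we may assume that $s_k\to s$ and that $(x_k-y_k)/\tau_k$ converges to a unit vector $e$. Lemma 3.2 gives $C\le h_T(s,e)<C$, a contradiction.

(b) For $N\in\{0,\infty\}$, the function $d_T(x,y)=\max_bD_T((x,b),y)$ satisfies
$$
d_T(x,y)\le d_T(x,z)+d_T(z,y).
$$
To see this, let Eloise compute optimal replies for an imaginary run from $z$, and then answer those replies from $y$. For $N=0$ she does so in each round. For $N=\infty$ she does so for whole input sequences.

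Given $C'>C$, apply (a) to the segment $[x,y]$ and divide it into pieces of length at most $r$. Summing gives $d_T(x,y)\le C'|x-y|$. Now let $C'\downarrow C$. The converse for $Z=X$ follows from the lower bound in Lemma 3.2. ∎

### 7.4. Proof of Theorem 3.5

For $N=\infty$ there is only one move. So (3.1) says that $K_{T+1}(s)$ consists of the vectors
$$
(1-\alpha)A(x,b_0)^\top q+\alpha c,\qquad q\in K_T(s^b)\cap\mathcal N(x,b_0),\quad c\in\mathbb B,\quad\alpha\in[0,1].\tag{7.1}
$$
By induction, $K_T^{\infty,\kappa}(x,b)$ is the set of initial vectors $p_0$ of chains that start at $x$, use the inputs $b$, and satisfy $\sum_t|c_t|+|p_T|/\kappa\le1$. By homogeneity, $\operatorname{rad}K_T^{\infty,\kappa}\le C$ holds everywhere if and only if every chain of length $T$ in $X$ satisfies
$$
|p_0|\le C\Big(\sum_{t<T}|c_t|+\frac{|p_T|}{\kappa}\Big).\tag{7.2}
$$
For the rest of this proof, let $\kappa=1$.

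(a) By Lemmas 3.1 and 3.3(b), $\Gamma\le C$ is equivalent to (7.2) for all $T$. If $V$ is a certificate, then $V(x,p)\le|p|$, and along any chain
$$
V(x_t,p_t)\le|c_t|+V(x_{t+1},p_{t+1}).
$$
Summing and using (3.2) yields (7.2).

Conversely, define $V(x,p)$ as the infimum of $\sum_t|c_t|+|p_T|$ over chains of any length that start at $(x,p)$. It is homogeneous, and (7.2) gives $V\ge|p|/C$. Replacing $p_0$ by $p_0+c$ changes the sum by at most $|c|$, which completes (3.2). Prepending a step with zero defect proves (3.3).

(b) Let $(*)$ be the statement that $K_T^{0,1}(x)\subseteq C\mathbb B$ for all $x$ and $T$.

By Lemmas 3.3(b) and 3.1, $(*)$ implies condition 1, which implies condition 2. If condition 2 holds along $\delta_k\to0$, then $D_T(x,x-\delta_ke)\le C\delta_k$ for every unit vector $e$ and all large $k$. Lemma 3.2 then gives $(*)$.

If $V$ is a convex certificate with gain $C$, induction in (3.1) gives $K_T(x)\subseteq\{p:V(x,p)\le1\}\subseteq C\mathbb B$. This is $(*)$.

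Finally, assume $(*)$. The sets $K_T(x)$ increase with $T$, so their union $K(x)$ is convex, and $\mathbb B\subseteq K(x)\subseteq C\mathbb B$. Its gauge $V(x,p)=\inf\{\alpha>0:p\in\alpha K(x)\}$ is sublinear and lies between $|p|/C$ and $|p|$. This gives (3.2). By (3.1),
$$
A(x,w)^\top\big(K(f(x,w))\cap\mathcal N(x,w)\big)\subseteq K(x),
$$
which gives (3.3). ∎

### 7.5. Proof of Lemma 3.6

*1 ⇒ 2.* Clearly $\Gamma\le M$. Let $\delta=|x-y|$, and choose equally spaced points $x=z^0,z^1,\dots,z^k=y$. Given a run from $z^0$, construct runs from the other points in order. The run from $z^i$ follows the run from $z^{i-1}$ within $\Gamma\delta/k$ until time $i$. From then on, it follows that run as in Definition 2.2.

The $i$-th gap is thus at most $M\lambda^{t-i}\Gamma\delta/k$ for $t\ge i$. Summing the gaps gives
$$
|x_t-y_t|\le\Gamma\delta\Big(1+\frac{M}{k(1-\lambda)}\Big)\ \ (t\ge0),\qquad
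|x_t-y_t|\le M\Gamma\lambda^{t-k}\delta\ \ (t\ge k).
$$
Choose $k$ so that the first bound is at most $C\delta$. Then choose $T\ge k$ with $\kappa M\Gamma\lambda^{T-k}\le C$. This gives $D_T^{\infty,\kappa}\le C|x-y|$, and Lemma 3.3(b) applies.

*2 ⇒ 3.* Fix $C>\Gamma$. An extremal starting in $\overline X$ lies in $X$ after one step. By (7.2), one of length $T+1$ satisfies $|p_0|\le(\max\|A\|)\,C|p_{T+1}|/\kappa$. It suffices to take $\kappa$ large.

*3 ⇒ 1.* We claim that for some $M\ge1$, all chains of length $T$ satisfy
$$
|p_0|\le M\sum_t|c_t|+\tfrac34|p_T|.
$$
Otherwise there are chains with $|p_0|=1$, $|p_T|\le4/3$, and defects tending to zero. All their vectors are bounded, by backward recursion from $p_T$. A subsequence converges to an extremal starting in $\overline X$, and condition 3 gives $1\le2/3$.

Now apply (7.2) and Lemma 3.3(b) with $\kappa=4M/3$. Eloise can stay within $M|x-y|$ for $T$ steps and finish within $\frac34|x-y|$. Repeating this proves trackability. ∎

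### 7.6. Proof of Theorem 3.7

We first show by induction that
$$
K_T^{1,\kappa}(x,w)\subseteq\bigcup_{b:\,b_0=w}K_T^{\infty,\kappa}(x,b).\tag{7.3}
$$
The case $T=0$ is clear. For the inductive step, the set
$$
I=\bigcup_{w'\in W}\Big(K_T^{1,\kappa}(f(x,w),w')\cap\mathcal N(x,w)\Big)
$$
is a union of segments that contain $0$ and lie in one line. It is therefore convex. Hence every $p\in K_{T+1}^{1,\kappa}(x,w)$ has the form $(1-\alpha)A(x,w)^\top q+\alpha c$ with a single $q\in I$, some $c\in\mathbb B$, and $\alpha\in[0,1]$. By induction, $q\in K_T^{\infty,\kappa}(f(x,w),b')$ for some $b'$. Then $p\in K_{T+1}^{\infty,\kappa}(x,(w,b'))$ by (7.1), which proves (7.3).

Now let $\Gamma<C'<C$, let $Z\subset X$ be compact, and put $\kappa=2C$. Lemma 3.6 and (7.3) give $T\ge1$ with $\operatorname{rad}K_T^{1,\kappa}\le C'$. Apply Lemma 3.3(a) to $Z\cup Z_0$ to obtain $r$.

Whenever $x\in Z\cup Z_0$ and $|x-y|\le r$, Eloise with lookahead $1$ can stay within $C|x-y|$ for $T$ rounds and finish within $|x-y|/2$. Abelard's state then lies in $Z_0$, so she can repeat this forever. Lemma 3.1 supplies a $1$-ABC for $(Z,\delta,C\delta)$ for every $\delta\le r$.

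The last assertion of the theorem follows from $\mathcal N(x,w)=E(x,w)^{-\top}N_W(w)$. ∎

### 7.7. Proof of Theorem 3.8

The system will split Eloise's lag between two channels. Abelard stores both for $N$ rounds at a corner of $W$ and then reads the larger one. No single extremal, however, survives two readings.

**Step 1: special points.** A translation of $W$ can be absorbed into $g$, so assume $0\in\operatorname{int}W$. Let $\gamma$ be the gauge of $W$. At a boundary point $w$, the cone $N_W(w)$ is generated by $\partial\gamma(w)$, and every $a\in\partial\gamma(w)$ satisfies $\langle a,w\rangle=1$.

Suppose first that $W$ has a non-regular boundary point $w_*$. The subdifferential of a finite convex function is the closed convex hull of the limits of its gradients at nearby points [Roc70, Theorem 25.6]. As $\partial\gamma(w_*)$ is not a singleton, it contains two distinct such limits $a_1,a_2$. They are linearly independent, since $\langle a_j,w_*\rangle=1$. By homogeneity of $\gamma$, each is a limit of normals at regular boundary points.

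Choose $\ell_1,\ell_2$ with $\langle a_j,\ell_k\rangle=1$ for $j=k$ and $0$ otherwise. For small $\eta>0$, put $\ell_k^\eta=\ell_k+\eta\ell_{3-k}$. Choose distinct regular boundary points $u_1,u_2$ with normals $a_1^\eta,a_2^\eta$ such that
$$
|a_j^\eta-a_j|\le\eta,\qquad\langle a_j^\eta,\ell_k^\eta\rangle>0\qquad(j,k=1,2).
$$
Call $u_1$, $u_2$, and $w_*$ the *special points*.

If $W$ is smooth, then $N=0$. In that case take two boundary points $u_j$ with independent normals $a_j=a_j^\eta$, define $\ell_k^\eta$ in the same way, and omit $w_*$ below.

**Step 2: the system.** Put $\mu=2^{N+2}$ and
$$
\xi_k(u_j)=\mu\big(a_j^\eta+(-1)^ka_{3-j}\big),\qquad\xi_k(w_*)=\tfrac12a_k.
$$
Choose $\rho\in(0,1)$ so that the closed $\rho$-balls around the special points are disjoint. Require also that every unit outer normal of $W$ at a point within $2\rho$ of $u_j$ be within $\eta$ of $a_j^\eta/|a_j^\eta|$. This is possible because $u_j$ is regular and $N_W$ has a closed graph.

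Take a smooth cutoff $\psi:\mathbb R^n\to[0,1]$ supported in $\rho\mathbb B$ and equal to $1$ near $0$. Take a smooth $\sigma:\mathbb R\to\mathbb R$ equal to the identity near $0$, with $0\le\sigma'\le1$. Define
$$
g(x)=\sum_{z\text{ special}}\ \sum_{k=1}^2\psi(x-z)\,\sigma\big(\langle\xi_k(z),x-z\rangle\big)\,\ell_k^\eta.
$$
We choose $\sup|\sigma|$ so small that $|g|\le\rho$ and $\sup|\sigma|\cdot\sup|\nabla\psi|\le\eta$. Let $X$ be an open ball containing $W+\mathbb B$. The system is bounded, and $\mathcal N(x,w)=N_W(w)$.

Outside the special balls, $Dg=0$. In the ball around $z$,
$$
Dg(x)^\top q=\sum_k\langle q,\ell_k^\eta\rangle\big(\vartheta_k\,\xi_k(z)+r_k\big)\quad\text{for some }\vartheta_k\in[0,1],\ |r_k|\le\eta.\tag{7.4}
$$

**Step 3: trackability for small $\eta$.** Fix $T\ge3$, independently of $\eta$, such that
$$
(2\mu)^2\,2^{2-T}\,\max_k|a_k|\,(|\ell_1|+|\ell_2|)<\tfrac12.\tag{7.5}
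$$
Suppose that condition 3 of Lemma 3.6 fails for this $T$ along a sequence $\eta\to0$. Then there are extremals with $|p_T|=1$ and $|p_0|>1/2$. Each $x_t$ with $t<T$ lies in a special ball, since otherwise $p_0=0$.

By (7.4), the vectors $p_t$ are uniformly bounded. Pass to a subsequence along which they converge and the sequence of visited balls has a fixed pattern. The limits satisfy $|p_T|=1$ and $|p_0|\ge1/2$. For some $\vartheta_{t,k}\in[0,1]$, they also satisfy
$$
p_t=\tfrac12\sum_k\vartheta_{t,k}\langle p_{t+1},\ell_k\rangle\,a_k\qquad\text{at a visit to }w_*,\tag{7.6}
$$
$$
p_t=\mu\sum_k\vartheta_{t,k}\langle p_{t+1},\ell_k\rangle\big(a_j+(-1)^ka_{3-j}\big)\qquad\text{at a visit to }u_j.\tag{7.7}
$$
At a visit to $u_j$ with $t\ge1$, the input $w_{t-1}=x_t-g(x_{t-1})$ is within $2\rho$ of $u_j$. The condition $p_t\in N_W(w_{t-1})$ therefore makes the limit $p_t$ a multiple of $a_j$.

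Suppose there are two visits to $\{u_1,u_2\}$ at times $1\le t<t'<T$, and take them to be consecutive. Let the first be to $u_j$. The vector $p_{t'}$ is a multiple of some $a_k$. By (7.6), so is $p_{t+1}$. By (7.7), $p_t$ is then a multiple of $a_j+(-1)^ka_{3-j}$. It is also a multiple of $a_j$, so $p_t=0$. Hence $p_0=0$, a contradiction.

Thus at most two steps, counting $t=0$, are of type (7.7). Consider the seminorm $\|p\|_*=\sum_k|\langle p,\ell_k\rangle|$. Step (7.6) multiplies it by at most $1/2$, and step (7.7) by at most $2\mu$. We have $\|p_T\|_*\le|\ell_1|+|\ell_2|$. Since $p_0\in\operatorname{span}(a_1,a_2)$, we also have $|p_0|\le\max_k|a_k|\,\|p_0\|_*$. Now (7.5) gives $|p_0|<1/2$, again a contradiction. So the system is trackable for all small $\eta$.

**Step 4: Abelard's strategy.** The $2\times2$ matrices
$$
R=\big(\langle a_j,\ell_k^\eta\rangle\big)_{j,k},\qquad R'=\big(\langle a_j^\eta,\ell_k^\eta\rangle\big)_{j,k}
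$$
have nonnegative entries and tend to the identity as $\eta\to0$. Put $Q=R'R^N$. Fix $\eta$ so small that Step 3 applies, $Q$ is invertible, and the row vector $(1,1)Q^{-1}$ has positive entries with sum at most $4$. Then
$$
\max_j\,(Q\zeta)_j\ge\tfrac14(\zeta_1+\zeta_2)\qquad\text{whenever }\zeta_1+\zeta_2>0.\tag{7.8}
$$

Choose $\varepsilon>0$ such that $g(y)=\sum_k\langle\xi_k(z),y-z\rangle\ell_k^\eta$ whenever $y$ is within $\varepsilon$ of a special point $z$. Abelard starts at $u_1$ and uses only special points as inputs. Since $g$ vanishes at these points, $x_{t+1}=w_t$.

Suppose that Eloise keeps $e_t=x_t-y_t$ within $\varepsilon$ forever. Define $\zeta_t\in\mathbb R^2$ by $\zeta_{t,k}=\langle\xi_k(x_t),e_t\rangle$. Then
$$
e_{t+1}=\sum_k\zeta_{t,k}\,\ell_k^\eta+(w_t-v_t).
$$
Every outer normal at $w_t$ has a nonnegative inner product with $w_t-v_t$. Whatever Eloise plays, we therefore have
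$$
w_t=w_*\ \Rightarrow\ \zeta_{t+1}\ge\tfrac12R\zeta_t\ \text{ entrywise},\qquad
w_t=u_j\ \Rightarrow\ \langle a_j^\eta,e_{t+1}\rangle\ge(R'\zeta_t)_j.\tag{7.9}
$$

Abelard plays in phases. A phase begins at a time $t$ when $x_t=u_i$, the buffer holds $N$ copies of $w_*$, and the lag $\Delta=\langle a_i^\eta,e_t\rangle$ is positive. Then $\zeta_{t,1}+\zeta_{t,2}=2\mu\Delta$. By (7.8), he can choose $j$ with $(Q\zeta_t)_j\ge\mu\Delta/2$. He appends $u_j$ in this round and $w_*$ in each of the next $N$ rounds.

At time $t+N+1$, his state is $u_j$ and the buffer is restored. By (7.9), the new lag is at least
$$
2^{-N}(Q\zeta_t)_j\ge2\Delta.
$$
Take $y_0=u_1-\tau a_1^\eta$ with $\tau>0$ arbitrarily small. The lag starts positive and at least doubles in each phase, contradicting $|e_t|\le\varepsilon$.

An $N$-ABC for $(\{u_1\},\delta,\varepsilon)$ would let Eloise stay within $\varepsilon$ forever from such a $y_0$. Hence none exists. ∎

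### 7.8. Proof of Theorem 4.1

*Soundness.* We show by induction that $P(x,\cdot)\le0$ on $K_T^{\infty,1}(x,b)$ for $x\in Z$. This set is convex and contains $0$, so by (4.1) the claim also places it inside $C\mathbb B$. For $T=0$, use (4.2) with $\alpha=1$. The inductive step follows from (7.1) and (4.2), since $f(Z\times W)\subseteq Z$. Lemmas 3.3(b) and 3.1 now give the bound on $d$.

*Completeness.* We construct a continuous certificate with slack and then approximate it. Choose $\Gamma<C_2<C_1<C$. By Lemma 3.6 and (7.2) with $\kappa=2C_2$, there is $T$ such that every chain of length $T$ satisfies
$$
|p_0|\le C_2\sum_t|c_t|+\tfrac12|p_T|.\tag{7.10}
$$

A *loose chain* consists of $x_t,x_t'\in Z$, $w_t\in W$, and vectors $p_t$ such that $x_{t+1}=f(x_t',w_t)$ and $p_{t+1}\in\mathcal N(x_t',w_t)$. Given $M>0$, its step costs are
$$
j_t=\big|p_t-\theta^{-1}A(x_t',w_t)^\top p_{t+1}\big|+M\,|x_t-x_t'|\,|p_{t+1}|.
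$$
We claim that, for all large $M$ and all $\theta$ close to $1$, every loose chain satisfies
$$
|p_0|\le C_1\sum_{t<T}j_t+|p_T|.\tag{7.11}
$$

Otherwise take counterexamples with $M\to\infty$, $\theta\to1$, and $|p_0|=1$. Their costs and final vectors are bounded, so all their vectors are bounded. Pass to a convergent subsequence. In the limit, $x_t=x_t'$ whenever $p_{t+1}\ne0$. If some limit vector vanishes, let $p_i$ be the first. Set all later vectors to zero, and continue the run from $x_{i-1}$ with arbitrary inputs. In either case we obtain a genuine chain with
$$
C_1\sum_t|c_t|+|p_T|\le1=|p_0|.
$$
Then (7.10) gives $1\le\max\{C_2/C_1,1/2\}<1$. This proves (7.11).

Fix such $M$ and $\theta$. Let $U(x,p)$ be the infimum of $\sum_tj_t$ over infinite loose chains that start at $(x,p)$ and whose vectors are eventually zero. The function $U$ is positively homogeneous and $1$-Lipschitz in $p$. It has three further properties.

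- Summing (7.11) over blocks gives $U(x,p)\ge|p|/C_1$.
- The same estimate bounds $|p_1|$ by $C_1$ times the total cost. Changing $x_0$ therefore gives $U(\tilde x,p)\le(1+MC_1|x-\tilde x|)\,U(x,p)$. Hence $U$ is continuous.
- For $q\in\mathcal N(x,w)$, prepending a step of zero cost with $p_1=\theta q$ gives $U(x,A(x,w)^\top q)\le\theta\,U(f(x,w),q)$.

Choose $L\in(C_1/C,1)$ and put $P_0=LU-1$. On $|p|=C$ we have $P_0\ge LC/C_1-1>0$. In (4.2), the right side for $P_0$ exceeds the left side by at least
$$
(1-\alpha)(1-\theta)+\alpha(1-L)\ge\min\{1-\theta,\,1-L\}>0.
$$
All arguments of $P_0$ in (4.1)–(4.2) lie in a compact set. By the Stone–Weierstrass theorem, a sufficiently close polynomial approximation satisfies both conditions strictly. ∎

### 7.9. Proof of Lemma 4.2

Let $w^\circ$ be a point where all $\gamma_i$ are positive. By the Karush–Kuhn–Tucker theorem, $q\in\mathcal N(x,w)$ if and only if there are multipliers $\mu_i\ge0$ with
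$$
E(x,w)^\top q+\sum_i\mu_i\nabla\gamma_i(w)=0,\qquad\mu_i\gamma_i(w)=0.
$$
Concavity gives $\sum_i\mu_i\gamma_i(w^\circ)\le\langle E(x,w)^\top q,w-w^\circ\rangle$. The multipliers are therefore bounded for $x\in Z$ and $|q|\le C$.

With the multipliers as additional variables, both (4.1) and (4.2) are polynomial inequalities on compact basic closed semi-algebraic sets. A polynomial that is strictly positive on such a set is a sum of products of the defining polynomials, with sum-of-squares coefficients [Sch91]. Apply this to the difference of the two sides of (4.2), and to $P-\epsilon$ for a small $\epsilon>0$ in (4.1).

At fixed degree, the resulting identities are linear in $P$, $\epsilon$, and the Gram matrices of the sums of squares. Maximizing $\epsilon\le1$ subject to them is a semidefinite program, and any solution with $\epsilon>0$ proves (4.1)–(4.2). ∎
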